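# The Cost of Lifting Group-Invariant Embeddings: Logarithmically Many Copies Suffice for Every Finite Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's lifting framework extends an invariant map from a reduced space of dimension $m$ to arbitrarily many copies of that space. We ask how much distortion this step adds, in the worst case over all finite groups, when the initial map is defined on $w\le m$ copies of the reduced space. With one exception, the logarithm of this cost has order $\max\{(\log m)/w,\sqrt{(\log m)/w}\}$. In particular, the original construction over $\mathbb C$ costs a factor polynomial in $m$, whatever the order of the group, and $O(\varepsilon^{-2}\log(m/\varepsilon))$ copies bring the cost down to $1+\varepsilon$. The best previous bound in terms of $m$ required order $m/\varepsilon^2$ copies. The exception is a single real copy, where we show that rotations of large order are the only obstruction to a polynomial bound. The proofs rest on a Johnson–Lindenstrauss lemma for orbits of finite groups, which we derive from the classification of finite simple groups.

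**Keywords:** group invariance; bi-Lipschitz embeddings; dimension reduction; finite linear groups

## 1. Introduction

Signals known up to a phase, and point clouds known up to relabeling, are points of an orbit space $\mathcal V/G$ with the metric
$$d(X,Y)=\min_{g\in G}\|X-gY\|.$$
To process such data with Euclidean methods, one looks for an invariant map $F$ of small *distortion* $\operatorname{dist}(F)$, the ratio of its optimal upper and lower Lipschitz constants with respect to $d$ [4].

Chen [1] builds such maps from an invariant map $f$ on a small reduced space, by evaluating $f$ on several linear combinations of the copies of that space inside $\mathcal V$. Phase retrieval and sorting embeddings are special cases. For finite $G$ and bi-Lipschitz $f$, Theorem 3 of [1] shows that every injective lift is bi-Lipschitz. The proof is by compactness and gives no constant. This leads to our question.

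> *Is the distortion added by lifting controlled by the dimension $m$ of the reduced space alone? How many copies of the reduced space must $f$ see before lifting becomes almost lossless?*

Quantitative results are known in three situations. For the symmetric group, Dym, Wellershoff, Tsoukanis, Levy and Balan [3] construct lifts of the sorting map with distortion $O(m^2)$ and prove a lower bound of order $\sqrt m$. For a general finite group, the Johnson–Lindenstrauss lemma [5] and a union bound show that order $\log|G|$ copies suffice, but $|G|$ is not bounded in terms of $m$. The closest work is that of Anderson [2]. For every compact $G\le O(m)$, he lifts from $w>2m$ copies, using a continuum of parameters, at cost at most $(1-\sqrt{2m/w})^{-1}$. His argument embeds the joint row space of two matrices, and the range $w<2m$ is left open in [2, Remark 2.5].

For compact groups, linearly many copies are necessary. Indeed, if $\sigma$ is a reflection and $\Gamma\in\mathbb R^{m\times w}$ with $w<m$, then $\Gamma$ and $\sigma\Gamma$ lie in one $SO(m)$-orbit, although $I$ and $\sigma$ do not. We show that finite groups behave very differently.

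### 1.1. Our Contributions

1. **Dimension reduction for orbits.** For any finite $G\le U(m)$, a Gaussian projection onto $O(\varepsilon^{-2}\log m)$ copies preserves all the distances $\|X-gY\|$, $g\in G$, within a factor $1\pm\varepsilon$ (Theorem 1).
2. **The cost of lifting.** Lifting from $w$ copies costs at most $Cm^{C/w}$, except for one real copy, and at most $1+\varepsilon$ once $w\ge C\varepsilon^{-2}\log(m/\varepsilon)$. The number of parameters is linear in $\dim\mathcal V$ (Theorem 2). For $w\le m$ the dependence on $m$ and $w$ is optimal up to the constants (Theorem 3).
3. **One real copy.** Here the cost lies between $cr^{1/3}$ and $m^Cr^2$, where $r$ is the largest order of an eigenvalue of an element of $G$ (Theorem 4).
4. **Structure of finite linear groups.** Every finite subgroup of $U(m)$ permutes a family of at most $m^C$ Hermitian forms that determines a vector up to one phase on each block of imprimitivity (Theorem 5).

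### 1.2. Notations

We write $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $C_{\mathbb F}=\dim_{\mathbb R}\mathbb F$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}(A^*B)$ and its norm $\|\cdot\|$. The letters $C,c$ denote positive absolute constants whose values may change. A *Gaussian matrix* in $\mathbb F^{n\times w}$ is $\Gamma=w^{-1/2}(\gamma_1,\dots,\gamma_w)$, where the $\gamma_a$ are independent standard Gaussian vectors in $\mathbb F^n$, so that $\mathbb E\,\Gamma\Gamma^*=I$.

### 1.3. Outline

Section 2 defines the cost of a lift, and Section 3 states the results. Section 4 proves the structure theorem. Section 5 proves the main upper bounds, and Section 6 treats optimality and the real exception. Section 7 lists the remaining questions.

## 2. The Cost of a Lift: Definition and a Model Case

### 2.1. A Heuristic Example: Permutation Groups

Let $G$ permute the rows of matrices $X,Y\in\mathbb F^{m\times n}$. Every row of $X-gY$ is one of the $m^2$ differences $x_i-y_j$. A projection that nearly preserves these $m^2$ lengths therefore nearly preserves $\|X-gY\|$ for all $g$, and order $\log m$ columns suffice.

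A general representation does not embed in a small permutation representation. Already the $r$th roots of unity acting on $\mathbb C$ require $r$ points. We will show that this obstruction disappears on passing from $x$ to $xx^*$, as in phase retrieval, on each block of imprimitivity. The lost phases must then be recovered separately.

### 2.2. The General Construction

In [1], one has $\mathcal V=\bigoplus_\ell\mathcal V_\ell^{\oplus n_\ell}$ with reduced space $\widehat{\mathcal V}=\bigoplus_\ell\mathcal V_\ell$. Put $m=\dim_{\mathbb F}\widehat{\mathcal V}$ and $n=\sum_\ell n_\ell$. If the elements of $\mathcal V$ are written as block diagonal $m\times n$ matrices, the linear maps of [1] become $X\mapsto X\alpha$ with $\alpha\in\mathbb F^n$.

We therefore work in the following setting. The group $G$ is a finite group of unitary matrices in $\mathbb F^{m\times m}$, with $m\ge2$. It acts by left multiplication on an invariant subspace $\mathcal V\subseteq\mathbb F^{m\times n}$, and $D:=\dim_{\mathbb R}\mathcal V\ge n$. The case $m=1$ is covered by appending a zero row.

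Given an invariant map $f$ on $\mathbb F^{m\times w}$ and parameters $\mathbf\Gamma=(\Gamma_j)_{j=1}^N\subseteq\mathbb F^{n\times w}$, the *lift from $w$ copies* is
$$F_{\mathbf\Gamma}(X)=\big(f(X\Gamma_1),\dots,f(X\Gamma_N)\big).$$
The construction of [1] is the case $w=1$. Matrix parameters are also used in [2].

**Definition 1.** Let $\alpha_{\mathbf\Gamma}$ and $\beta_{\mathbf\Gamma}$ be the infimum and supremum of
$$\Big(\sum_{j=1}^N d(X\Gamma_j,Y\Gamma_j)^2\Big)^{1/2}\Big/\,d(X,Y)$$
over $X,Y\in\mathcal V$ in distinct orbits. The *cost* of $\mathbf\Gamma$ is $\kappa(\mathbf\Gamma)=\beta_{\mathbf\Gamma}/\alpha_{\mathbf\Gamma}$, taken to be infinite if $\alpha_{\mathbf\Gamma}=0$.

For every bi-Lipschitz $f$, the definition gives
$$\kappa(\mathbf\Gamma)/\operatorname{dist}(f)\le\operatorname{dist}(F_{\mathbf\Gamma})\le\kappa(\mathbf\Gamma)\operatorname{dist}(f).\tag{1}$$

## 3. Distortion Bounds for the Lifting Framework

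### 3.1. Upper and Lower Bounds for General Finite Groups

**Theorem 1.** *Let $G\le U(m)$ be finite, let $X,Y\in\mathbb C^{m\times n}$, and let $\Gamma\in\mathbb F^{n\times w}$ be Gaussian.*

*(a) For $0<\varepsilon\le1/2$, with probability at least $1-m^Ce^{-c\varepsilon^2w}$,*
$$(1-\varepsilon)\|X-gY\|\le\|X\Gamma-gY\Gamma\|\le(1+\varepsilon)\|X-gY\|\quad\text{for all }g\in G.$$

*(b) If $C_{\mathbb F}w\ge2$ and $0<t\le1$, then with probability at least $1-m^C(Ct)^{w/24}$,*
$$\|X\Gamma-gY\Gamma\|\ge t\|X-gY\|\quad\text{for all }g\in G.$$

In particular, on the event in (a), an element that optimally aligns $Y\Gamma$ with $X\Gamma$ aligns $Y$ with $X$ optimally up to the factor $(1+\varepsilon)/(1-\varepsilon)$. The next result treats all pairs at once.

**Theorem 2.** *Let $\Gamma_1,\dots,\Gamma_N\in\mathbb F^{n\times w}$ be independent Gaussian matrices. Each of the following holds with probability at least $1-3e^{-3D}$.*

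*(a) If $0<\varepsilon\le1/2$, $w\ge C\varepsilon^{-2}\log(m/\varepsilon)$ and $N\ge CD/\varepsilon$, then $\kappa(\mathbf\Gamma)\le1+\varepsilon$.*

*(b) If $C_{\mathbb F}w\ge2$ and $N\ge3D$, then $\kappa(\mathbf\Gamma)\le Cm^{C/w}$.*

Together with (1), this has two immediate consequences. We write $c_2$ for the infimal distortion of an embedding into Hilbert space.

**Corollary 1.** *For a finite group, $\mathbb F=\mathbb C$ and bi-Lipschitz $f$, the lift of [1] with $6\dim_{\mathbb C}\mathcal V$ Gaussian parameter vectors satisfies $\operatorname{dist}(F)\le m^C\operatorname{dist}(f)$ with probability at least $1-3e^{-3D}$.*

**Corollary 2.** *If $G$ is finite, $0<\varepsilon\le1/2$ and $w\ge C\varepsilon^{-2}\log(m/\varepsilon)$, then*
$$c_2(\mathbb F^{m\times n}/G)\le(1+\varepsilon)\,c_2(\mathbb F^{m\times w}/G)\quad\text{for all }n.$$

The corresponding statement in [2, Corollary 3.4] requires $w\ge2m(1+\varepsilon)^2/\varepsilon^2$.

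To state the matching lower bound, put $\varphi(x)=\max\{x,\sqrt x\}$.

**Theorem 3.** *Let $G$ be the group of diagonal sign matrices of determinant one, acting on $\mathcal V=\mathbb F^{m\times n}$. If $m\ge C$, $1\le w\le m$, and $n$ is sufficiently large, then every finite family of parameters satisfies*
$$\log\kappa(\mathbf\Gamma)\ge c\,\varphi\big((\log m)/w\big).$$

Let $\kappa_{\mathbb F}(m,w)$ be the supremum of $\inf_{\mathbf\Gamma}\kappa(\mathbf\Gamma)$ over all finite $G$, all $n$ and all $\mathcal V$.

**Corollary 3.** *For $m\ge C$, $w\le m$ and $C_{\mathbb F}w\ge2$,*
$$c\,\varphi\Big(\frac{\log m}{w}\Big)\le\log\kappa_{\mathbb F}(m,w)\le C\,\varphi\Big(\frac{\log m}{w}\Big).$$

**Proof.** The lower bound is Theorem 3. For the upper bound, use Theorem 2(a) with $\varepsilon=C\sqrt{(\log m)/w}$ when this is at most $1/2$, and Theorem 2(b) otherwise. $\square$

**Remark 1.** For fixed $w$, the order of $N$ in Theorem 2(b) is optimal as well. Take the group of Theorem 3 and suppose $N\le m\lfloor(n-1)/w\rfloor$. There is a matrix $X$ with no zero row such that every $X\Gamma_j$ has a zero row. Negating one row of $X$ then changes its orbit but not its lift.

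### 3.2. One Real Copy

Let $\Lambda\subset\mathbb C$ be the set of all eigenvalues of elements of $G$, and let $r$ be the largest multiplicative order of a member of $\Lambda$. Then $|\Lambda|\le r^2$.

**Theorem 4.** *Let $\mathbb F=\mathbb R$ and $w=1$.*

*(a) If $N\ge D(3+\log|G|)$, then independent Gaussian parameters satisfy $\kappa(\mathbf\Gamma)\le m^C|\Lambda|$ with probability at least $1-3e^{-3D}$.*

*(b) If $\mathcal V=\mathbb R^{m\times n}$ with $n\ge2$, then every finite family of parameters satisfies $\kappa(\mathbf\Gamma)\ge cr^{1/3}$.*

Thus $\kappa_{\mathbb R}(m,1)=\infty$ for all $m\ge2$. A family of finite real groups has cost polynomial in $m$, uniformly in $n$, exactly when $r$ is polynomial in $m$.

### 3.3. Small Invariant Families of Hermitian Forms

**Theorem 5.** *Let $G\le U(m)$ be finite. There are an orthogonal decomposition $\mathbb C^m=\bigoplus_bW_b$ permuted by $G$, a $G$-set $\Omega=\bigsqcup_b\Omega_b$ with $|\Omega|\le m^C$, and Hermitian operators $P_\omega\in\operatorname{End}(W_b)$ for $\omega\in\Omega_b$, extended by zero to $\mathbb C^m$, such that $gP_\omega g^*=P_{g\omega}$ and*
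$$\sum_{\omega\in\Omega_b}\operatorname{Tr}(P_\omega T)\operatorname{Tr}(P_\omega T')=\operatorname{Tr}(TT')\quad\text{for all }T,T'\in\operatorname{End}(W_b).\tag{2}$$

## 4. Proof of Theorem 5

The reduction to primitive and then to simple groups is classical. We follow the pattern of Collins [7] and of Green [6], who used it to bound the width of transitive sets. A set of operators is called *stable* under a group if it is preserved by conjugation. We use three known results.

- **(F1)** Up to finitely many exceptions, a nonabelian finite simple group $S$ is alternating or of Lie type. If it has Lie rank $\ell$ over a field of size $q$, then $|S|\le q^{C\ell^2}$ and $|\operatorname{Out}S|\le q^{C\ell}$, and its nontrivial complex projective representations have degree at least $q^{c\ell}$ ([11]; [12, Chapter 5]).
- **(F2)** If $\mathcal C$ is a nontrivial conjugacy class of such a group $S$, then $\mathcal C^K=S$ whenever $K\ge C\log|S|/\log|\mathcal C|$ [13, Theorem 1.1].
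- **(F3)** Let $\lambda\vdash\nu$ have Frobenius coordinates $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$, and let $d_\lambda$ be the degree of the corresponding irreducible representation of $S_\nu$. Then $(\nu-1)!/\prod_ia_i!\,b_i!\le d_\lambda^{\,C}$ ([14, Theorem 2.2]; [15, Theorem 1.5]).

### 4.1. Simple Groups

For classical groups we use the rank of characters of an abelian unipotent subgroup, as in Gurevich and Howe [8]; compare the character levels of [9]. The annihilating polynomial in (3) below is the device behind Delsarte's covering radius bound [10].

**Lemma 1.** *Let $s\mapsto\hat s$ be an irreducible unitary projective representation of a nonabelian finite simple group $S$ on a space $U$ of dimension $k\ge2$. Then $|\operatorname{Out}S|\le k^C$, and $\operatorname{End}(U)$ has an $S$-stable spanning set of size at most $k^C$.*

**Proof.** The first assertion follows from (F1) and $|\operatorname{Out}A_\nu|\le4$. Let $\operatorname{Ad}(s)$ denote conjugation by $\hat s$. This is a faithful linear representation of $S$ of degree $k^2$. The orbits of the elements of a basis form a stable spanning set of size at most $k^2|S|$. By (F1), this settles all cases except the alternating groups $A_\nu$ and the classical groups with natural module of dimension $\nu$, where $\nu\ge100$.

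*Alternating groups.* Faithfulness gives $\nu-1\le k^2$. Each irreducible summand $E$ of $\operatorname{End}(U)$ is a quotient of the restriction of an irreducible $S_\nu$-module $V_\lambda$ with $d_\lambda\le2k^2$.

Build the diagram of $\lambda$ along its diagonal by alternately adding a row segment of length $a_i+1$ and a column segment of length $b_i$. By Pieri's rules, $V_\lambda$ contains a nonzero vector on which $\prod_i(S_{a_i+1}\times S_{b_i})$ acts by signs. Its $S_\nu$-orbit spans $V_\lambda$. By (F3), this orbit has at most
$$2\,\nu!\Big/\prod_i(a_i+1)!\,b_i!\le2\nu\,d_\lambda^{\,C}\le k^{C}$$
elements. Project it to $E$, and take the union over the at most $k^2$ summands.

*Classical groups.* Write $S=\tilde S/Z(\tilde S)$, where $\tilde S\le SL_\nu(q)$ is of type $SL$, $SU$, $Sp$ or $\Omega$, and $\mathbb F_q$ is now the field of the natural module. Put $a=\lfloor\nu/5\rfloor$, so that $a-2\ge\nu/6$.

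The group $\tilde S$ contains $SL_{2a}(q)$. In the linear case this subgroup acts on a subspace and fixes a complement. In the other cases it acts on two dually paired totally singular subspaces and fixes their orthogonal complement. For $B\in\mathbb F_q^{a\times a}$, let $u_B\in S$ be the image of $\begin{pmatrix}I&B\\0&I\end{pmatrix}$. The map $B\mapsto u_B$ is an injective homomorphism. For $P\in SL_a(q)$, conjugation by $\operatorname{diag}(P,I)$ sends $u_B$ to $u_{PB}$.

Let $\mathcal T\subseteq S$ be the image of $\{x\in\tilde S:\operatorname{rank}(x-1)\le2\}$. This set is closed under conjugation, contains $u_B$ whenever $\operatorname{rank}B\le1$, and has at most $q^{4\nu}$ elements. Put $E_j=\operatorname{span}\{\hat s:s\in\mathcal T^j\}$.

Under one-sided multiplication by $SL_a(q)$, a matrix of rank $j\ge1$ has an orbit of size at least
$$\frac1{q-1}\prod_{i=0}^{j-1}(q^a-q^i)\ge q^{(a-2)j}\ge q^{\nu j/6}.$$
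Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The characters of the group $\{u_B\}$ are $\chi_M(u_B)=\psi(\operatorname{Tr}MB)$. At most $k^2$ of them occur in $\operatorname{Ad}$, and the corresponding matrices $M$ are permuted by right multiplication by $SL_a(q)$. Hence their largest rank $\rho$ satisfies $q^{\nu\rho}\le k^{12}$.

The operator $\Xi=q^{-2a}\sum_{x,y\in\mathbb F_q^a}\operatorname{Ad}(u_{xy^\top})$ acts on the $\chi_M$-eigenspace as the scalar $q^{-\operatorname{rank}M}$. Therefore
$$\prod_{i=1}^{\rho}\frac{\Xi-q^{-i}}{1-q^{-i}}=q^{-a^2}\sum_B\operatorname{Ad}(u_B),\tag{3}$$
since both sides project onto the $\chi_0$-eigenspace. The left side is a linear combination of the operators $\operatorname{Ad}(s)=\hat s\otimes\overline{\hat s}$ with $s\in\mathcal T^\rho$. If a linear functional $\phi$ on $\operatorname{End}(U)$ vanishes on $E_\rho$, then applying $\phi\otimes\bar\phi$ to (3) gives $\sum_B|\phi(\hat u_B)|^2=0$. Thus $\hat u_B\in E_\rho$ for every $B$.

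The class of $u_I$ has at least $q^{\nu a/6}$ elements, and $|S|\le q^{\nu^2}$. By (F2), every element of $S$ is a product of $K$ conjugates of $u_I$, with $K$ an absolute constant. The space $E_\rho$ is stable and $E_iE_j\subseteq E_{i+j}$, so $E_{K\rho}$ contains every $\hat s$. By Burnside's theorem, $E_{K\rho}=\operatorname{End}(U)$.

The scalar multiples of determinant one of the operators $\hat s$, $s\in\mathcal T^{K\rho}$, now form a stable spanning set. Its size is at most $k\,q^{4\nu K\rho}\le k^{48K+1}$. $\square$

### 4.2. Primitive and General Groups

A group $H\le U(W)$ is *primitive* if it permutes the summands of no direct sum decomposition of $W$ into two or more nonzero subspaces.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. If $H\le U(W)$ is primitive and finite modulo scalars, then $\operatorname{End}(W)$ has an $H$-stable spanning set of size at most $(\dim W)^{C_0}$.*

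**Proof.** We use induction on $\dim W$, the case of dimension one being trivial. Replacing $H$ by $U(1)H\cap SU(W)$, we may assume that $H$ is finite. Let $Z$ be its subgroup of scalars, and let $M/Z$ be a minimal normal subgroup of $H/Z$.

The isotypic components of any normal subgroup are permuted by $H$, so there is only one. In particular, abelian normal subgroups are scalar. Also $W=U\otimes U'$, where $M$ acts irreducibly on $U$ and trivially on $U'$, and $\dim U\ge2$.

Every $h\in H$ normalizes $\operatorname{span}M=\operatorname{End}(U)\otimes I$, so it has the form $h_1\otimes h_2$ with unitary factors. The possible factors $h_2$ form a group that is finite modulo scalars. This group is primitive, since a decomposition of $U'$ could be tensored with $U$. By induction, $\operatorname{End}(U')$ has a stable spanning set of size at most $(\dim U')^{C_0}$. Taking tensor products, it suffices to prove the same bound for $\operatorname{End}(U)$.

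*Suppose $M/Z$ is abelian.* The center of $M$ is abelian and normal in $H$, so it equals $Z$. Each $x\in M\setminus Z$ is therefore conjugate in $M$ to a different scalar multiple of itself, and has trace zero on $U$. Representatives of distinct cosets of $Z$ are thus orthogonal, and $|M/Z|\le(\dim U)^2$. The scalar multiples of elements of $M$ that have determinant one on $U$ form a stable spanning set of size at most $(\dim U)^3$.

*Suppose $M/Z$ is nonabelian.* Then $M/Z=S_1\times\dots\times S_v$, with nonabelian simple factors permuted transitively by $H$. Let $M_i$ be the preimage of $S_i$. If $h\in H$ acts trivially on $S_i$, then $x\mapsto hxh^{-1}x^{-1}$ defines a homomorphism $S_i\to Z$, so $h$ centralizes $M_i$.

This has two consequences. First, the $M_i$ commute with each other. Hence $U=\bigotimes_iU_i$ with $\operatorname{span}M_i=\operatorname{End}(U_i)$, and the $U_i$ have a common dimension $k\ge2$. Second, the normalizer $N_H(M_1)$ acts on $\operatorname{End}(U_1)$ through a subgroup of $\operatorname{Aut}S_1$.

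Apply Lemma 1 and take the union of at most $|\operatorname{Out}S_1|$ translates of the resulting set. This gives an $N_H(M_1)$-stable spanning set $\Sigma_1$ of $\operatorname{End}(U_1)$ of size at most $k^{2C}$. Its conjugates $\Sigma_i\subseteq\operatorname{End}(U_i)$ are permuted by $H$. The product set $\Sigma_1\cdots\Sigma_v$ is $H$-stable, spans $\operatorname{End}(U)$, and has size at most $(\dim U)^{2C}$. We may take $C_0=\max\{3,2C\}$. $\square$

**Proof of Theorem 5.** Choose an orthogonal decomposition $\bigoplus_bW_b$ permuted by $G$ with the largest possible number of nonzero summands. We claim that the stabilizer $G_b$ is primitive on $W_b$.

If not, $G_b$ permutes a nontrivial orthogonal decomposition of $W_b$. In the reducible case this is clear. In the irreducible case every permuted decomposition is orthogonal, because the direct sum of the restricted inner products is invariant, and an invariant inner product is unique up to a scalar. Translating this decomposition by $G$ contradicts maximality.

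Apply Lemma 2 to one $b$ in each $G$-orbit. Replacing each operator $T$ by $T+T^*$ and $i(T-T^*)$ gives a stable set that spans the real space of Hermitian operators on $W_b$. Its frame operator commutes with $G_b$. Applying the inverse square root of the frame operator produces a stable Parseval frame. Then (2) holds for Hermitian $T,T'$, and hence in general by complex bilinearity. Transport these frames by $G$. Their total size is at most $2\sum_b(\dim W_b)^{C_0}\le2m^{C_0}$. $\square$

## 5. Proofs of Theorem 1 and Theorem 2

### 5.1. Reduction to Polynomially Many Conditions

Fix the data of Theorem 5. For $X\in\mathbb C^{m\times n}$, let $X_b$ be obtained by projecting the columns of $X$ onto $W_b$, and put $X^\omega=X^*P_\omega X$. The group only permutes these Hermitian matrices:
$$(gY)^\omega=Y^{g^{-1}\omega}.$$

Let $x_i$ and $z_i$ be the columns of $X_b$ and $Z_b$. By (2), we have $\sum_{\omega\in\Omega_b}X^\omega_{ij}Z^\omega_{kl}=(x_i^*z_l)(z_k^*x_j)$. Hence, for all $n\times n$ matrices $M,M'$,
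$$\sum_{\omega\in\Omega_b}\operatorname{Tr}(X^\omega MZ^\omega M')=\langle Z_b,X_bM\rangle\,\langle X_b,Z_bM'\rangle.\tag{4}$$
Expanding squares, we obtain, for $\alpha,\beta\in\mathbb C$ and matrices $L,L'$ with $n$ rows,
$$\sum_{\omega\in\Omega_b}\|L^*(\alpha X^\omega+\beta Z^\omega)L'\|^2=\big\|\alpha\,\overline{X_bL}\otimes X_bL'+\beta\,\overline{Z_bL}\otimes Z_bL'\big\|^2.\tag{5}$$
For Hermitian $A$, put $\|A\|_+^2=\|A\|^2+(\operatorname{Tr}A)^2$. Then
$$\sum_{\omega\in\Omega_b}\|X^\omega\|_+^2=\|X_b\|^4+\|X_bX_b^*\|^2\le2\|X_b\|^4.\tag{6}$$

**Definition 2.** Let $A,B$ be Hermitian $n\times n$ matrices, let $0<\varepsilon,t\le1$, and put $\Phi=\Gamma\Gamma^*-I$. We call $\Gamma$ *$\varepsilon$-fine* for $(A,B)$ if

(i) $\big|\|T\Gamma\|^2-\|T\|^2\big|\le\varepsilon\|T\|^2$ for all $T\in\operatorname{span}_{\mathbb C}\{A,B\}$, and

(ii) $|\operatorname{Tr}(A\Phi B\Phi)|\le\varepsilon^2\|A\|_+\|B\|_+$.

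We call $\Gamma$ *$t$-coarse* for $(A,B)$ if each $Q\in\{A,B,A-B\}$ satisfies
$$\|\Gamma^*Q\Gamma\|\ge t\|Q\|\quad\text{and}\quad\|Q\Gamma\|\le\|Q\|/t.$$

**Lemma 3.** *If $\Gamma$ is $\varepsilon$-fine for all pairs $(X^\omega,Y^{\omega'})$, then for every $g\in G$,*
$$\big|\|(X-gY)\Gamma\|^2-\|X-gY\|^2\big|\le6\varepsilon\|X-gY\|^2.$$

**Proof.** Put $Z=gY$. Then $\Gamma$ is $\varepsilon$-fine for each $(X^\omega,Z^\omega)$. It suffices to prove the inequality for each block $X_b-Z_b$. If $X_b$ or $Z_b$ vanishes, it follows directly from (i) and (5) with $L=I$.

Otherwise, choose unit multiples $x,z$ of $X_b,Z_b$ with $\theta=\langle x,z\rangle\in[0,1]$. Fineness is unaffected by this rescaling. Put
$$\Theta=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad H=\begin{pmatrix}\langle x,x\Phi\rangle&\langle x,z\Phi\rangle\\\langle z,x\Phi\rangle&\langle z,z\Phi\rangle\end{pmatrix}.$$
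We show that $\pm H\preceq6\varepsilon\Theta$. This proves the inequality on the whole span of $x$ and $z$.

Let $H_0$ be the diagonal part of $H$. Sum (i) over $\Omega_b$ and use (5) with $L=I$. This gives
$$\pm\big(\theta H+(1-\theta)H_0\big)\preceq\varepsilon\big(\theta\Theta+(1-\theta)I\big).$$
The diagonal entries show that $\pm H_0\preceq\varepsilon I$. Since $(1-\theta)I\preceq\Theta$, we obtain $\pm\theta H\preceq3\varepsilon\Theta$. This suffices if $\theta\ge1/2$.

If $\theta<1/2$, then (4), (ii), the Cauchy–Schwarz inequality and (6) give
$$|H_{12}|^2=\sum_{\omega\in\Omega_b}\operatorname{Tr}(x^\omega\Phi z^\omega\Phi)\le2\varepsilon^2.$$
Hence $\pm H\preceq3\varepsilon I\preceq6\varepsilon\Theta$. $\square$

**Lemma 4.** *If $\Gamma$ is $t$-coarse for all pairs $(X^\omega,Y^{\omega'})$, then for every $g\in G$,*
$$\|(X-gY)\Gamma\|\ge\frac{t^4}{13}\|X-gY\|.$$

**Proof.** Again it suffices to treat $x=X_b$ and $z=(gY)_b$. By symmetry and joint scaling, assume $\|z\|\le\|x\|=1$. Choose $|\zeta|=1$ so that $y=\zeta z$ satisfies $\langle x,y\rangle\ge0$. Put $\Delta=\|x-y\|$ and $q=\|\bar x\otimes x-\bar y\otimes y\|$. Then $q\le2\Delta$, and
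$$q^2=\|x\|^4+\|y\|^4-2\langle x,y\rangle^2\ge\tfrac12\|x-y\|^2\|x+y\|^2\ge\tfrac12\Delta^2.$$

Let a prime denote right multiplication by $\Gamma$, and put $\eta=\|x'-z'\|$. Summing the squared hypotheses by means of (5) gives $t\le\|x'\|\le1/t$ and $\|y'\|=\|z'\|\le1/t$, as well as
$$\|\overline{x'}\otimes x'-\overline{z'}\otimes z'\|\ge tq,\qquad\|\bar x\otimes x'-\bar y\otimes y'\|\le q/t.$$
The left side of the first inequality is at most $2\eta/t$, so $\Delta\le3\eta/t^2$. In the second, write the tensor as $\bar x\otimes(x'-y')+(\bar x-\bar y)\otimes y'$. This yields $\|x'-y'\|\le3\Delta/t$.

It remains to recover the phase. The identity $(\zeta-1)x'=\zeta(x'-z')-(x'-y')$ gives $t|1-\zeta|\le\eta+3\Delta/t$. Therefore
$$\|x-z\|\le|1-\zeta|+\Delta\le\eta/t+4\Delta/t^2\le13\eta/t^4.\qquad\square$$

### 5.2. Proof of Theorem 1

For $J\subseteq\{1,\dots,w\}$, put $\Psi_J=\sum_{a\in J}(\gamma_a\gamma_a^*-I)$, and let $\Gamma_J$ be the corresponding column submatrix of $\Gamma$. We need three standard estimates.

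First, the Hanson–Wright inequality [16, Theorem 6.2.1] gives, for complex $T$ and $p\ge1$,
$$\|\operatorname{Tr}(T\Psi_J)\|_{L^p}\le C\big(\sqrt{p|J|}+p\big)\|T\|.\tag{7}$$

Second, if $\|T\|=1$, then $\|T\gamma_a\|^2$ is a convex combination of squares of independent real standard Gaussians. Thus $\mathbb Ee^{-\lambda\|T\gamma_a\|^2}\le(1+2\lambda)^{-1/2}$ for $\lambda>-1/2$. Markov's inequality with $\lambda=1/(2t^2)$ and $\lambda=-1/4$ yields, for every $T$,
$$\mathbb P\big(\|T\Gamma_J\|<t\|T\|\big)\le e^{w/2}t^{|J|},\qquad\mathbb P\big(\|T\Gamma\|>\|T\|/t\big)\le(Ct)^w.\tag{8}$$

Third, by Carbery and Wright [17], a real polynomial $\xi$ of degree at most two in a Gaussian vector satisfies
$$\mathbb P\big(|\xi|<t\|\xi\|_{L^2}\big)\le C\sqrt t.\tag{9}$$

**Lemma 5.** *For a fixed pair $(A,B)$, a Gaussian $\Gamma$ fails to be $\varepsilon$-fine with probability at most $Ce^{-c\varepsilon^2w}$. If $C_{\mathbb F}w\ge2$, it fails to be $t$-coarse with probability at most $C(Ct)^{w/6}$.*

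**Proof.** *Fineness.* Let $2\le p\le w$ be an integer. For an orthonormal basis $(T_i)$ of $\operatorname{span}\{A,B\}$, estimate (7) gives
$$\|\operatorname{Tr}(T_i^*T_j\Phi)\|_{L^p}\le C\sqrt{p/w}.$$
Condition (i) holds when these at most four quantities have modulus at most $\varepsilon/2$. For (ii), assume $\|A\|_+=\|B\|_+=1$. We claim that
$$\|\operatorname{Tr}(A\Phi B\Phi)\|_{L^p}\le Cp/w.\tag{10}$$

Write $w^2\operatorname{Tr}(A\Phi B\Phi)=\sum_{a,a'}\operatorname{Tr}(A\Psi_{\{a\}}B\Psi_{\{a'\}})$. The sum over $a\ne a'$ is four times the average of $\operatorname{Tr}(A\Psi_JB\Psi_{J^c})$ over all subsets $J$. Applying (7) to each entry of $A\Psi_JB$, and then Minkowski's inequality in $L^{p/2}$, gives
$$\big\|\,\|A\Psi_JB\|\,\big\|_{L^p}\le C\sqrt{pw}.$$
A second application of (7), conditionally on $\Psi_J$, bounds the $L^p$ norm of the off-diagonal sum by $Cpw$.

Put $\xi_a=\gamma_a^*A\gamma_a$ and $\xi_a'=\gamma_a^*B\gamma_a$. The diagonal terms equal
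$$\xi_a\xi_a'-\operatorname{Tr}\big((AB+BA)\Psi_{\{a\}}\big)-\operatorname{Tr}(AB).$$
By (7), the last two terms contribute at most $Cw$ in $L^p$ after summation. Estimate (7) also gives $\mathbb Ee^{c|\xi_a|}\le2$. Hence $\|\sum_{a\in J}|\xi_a|\|_{L^{2p}}\le Cp$ when $|J|\le p$, and likewise for $\xi'_a$. For such $J$, Hölder's inequality gives $\|\sum_{a\in J}\xi_a\xi_a'\|_{L^p}\le Cp^2$. Partitioning the indices into at most $2w/p$ such sets proves (10).

Now apply Markov's inequality with $p=\lfloor c\varepsilon^2w\rfloor$. If this integer is less than two, the assertion is trivial.

*Coarseness.* The upper bound on $\|Q\Gamma\|$ follows from (8). If $w\ge2$, choose $J$ with $|J|,|J^c|\ge w/3$, and note that $\|\Gamma^*Q\Gamma\|\ge\|\Gamma_J^*Q\Gamma_{J^c}\|$. Two successive applications of (8), with $\sqrt t$ in place of $t$, show that this is below $t\|Q\|$ with probability at most $2e^{w/2}t^{w/6}$.

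If $w=1$ and $\mathbb F=\mathbb C$, use (9) and $\mathbb E(\gamma^*Q\gamma)^2=\|Q\|_+^2\ge\|Q\|^2$. $\square$

**Proof of Theorem 1.** Take a union bound in Lemma 5 over the $|\Omega|^2\le m^C$ pairs $(X^\omega,Y^{\omega'})$. For (a), apply Lemma 3 with parameter $\varepsilon/6$. For (b), we may assume $13t\le1$, and we apply Lemma 4 with parameter $(13t)^{1/4}$. $\square$

### 5.3. Proof of Theorem 2

To treat all pairs $(X,Y)$ at once, we use a version of the double sampling argument for $\varepsilon$-nets [19].

**Lemma 6.** *Let $(\mathcal E_\theta)_{\theta\in\mathbb R^p}$, $p\ge2$, be subsets of $\mathbb F^{n\times w}$, each of Gaussian measure at most $\delta\le1$. Suppose that membership of $\Gamma$ in $\mathcal E_\theta$ is determined by the signs of $R$ real polynomials in $(\theta,\Gamma)$, of degree at most $8$ in $\theta$. For $p\le k\le N$, the probability that some $\mathcal E_\theta$ contains $k$ of $N$ independent Gaussian samples is at most*
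$$2\binom Nk(400R/\delta)^p(17\delta)^k.\tag{11}$$
*In particular, there is an absolute $c_0>0$ with the following property. If $N\ge3p/2$ and $\delta\le c_0R^{-6p/N}$, then with probability at least $1-e^{-N}$, every $\mathcal E_\theta$ misses at least $N/6$ of the samples.*

**Proof.** Draw $M=\lfloor k/\delta\rfloor\ge k/(2\delta)$ samples. Let $\pi$ be the probability that the first $k$ lie in a common $\mathcal E_\theta$. Condition on these $k$ samples and fix such a $\theta$. By Markov's inequality, with probability at least $1/2$, at most $2k$ further samples lie in $\mathcal E_\theta$. So with probability at least $\pi/2$, the set $\{1,\dots,k\}$ is contained in a trace $\{j:\Gamma_j\in\mathcal E_\theta\}$ of size at most $3k$.

A family of $v\ge p$ polynomials of degree at most $8$ in $p$ variables has at most $(400v/p)^p$ sign patterns [18, Theorem 6.2.1]. The number of traces is therefore at most
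$$(400RM/p)^p\le(400R/\delta)^pe^k.$$
By exchangeability, we may replace $\{1,\dots,k\}$ by a uniformly random $k$-subset. This lies in a given set of size at most $3k$ with probability at most $(3k/M)^k\le(6\delta)^k$. This bounds $\pi$, and a union bound over $k$-subsets of the $N$ samples proves (11).

For the last assertion take $k=\lceil5N/6\rceil$. Then (11) is at most $C^NR^p\delta^{N/6}$. $\square$

**Proof of Theorem 2.** Using the same group element in every summand of Definition 1 gives $\beta_{\mathbf\Gamma}\le\|(\Gamma_1,\dots,\Gamma_N)\|_{\rm op}$. An $n\times v$ matrix of independent standard Gaussians has norm at most $\sqrt v+C(\sqrt n+u)$ with probability at least $1-2e^{-u^2}$ ([16, Theorem 4.6.1], whose proof is the same over $\mathbb C$). Since $n\le N$, with probability at least $1-2e^{-N}$ we have
$$\beta_{\mathbf\Gamma}\le\sqrt N\,(1+C/\sqrt w).\tag{12}$$

For $\theta=(X,Y)\in\mathcal V^2\cong\mathbb R^{2D}$, let $\mathcal E_\theta$ be the exceptional set in the proof of Theorem 1. It consists of the matrices $\Gamma$ that fail to be fine, respectively coarse, for some pair $(X^\omega,Y^{\omega'})$.

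Condition (i) says that two Hermitian $2\times2$ matrices, with entries of degree four in $\theta$, have nonnegative trace and determinant. The other conditions become polynomial inequalities of degree at most eight after squaring. Lemma 6 therefore applies with $p=2D$ and $R=6|\Omega|^2\le m^C$.

For (b), take $t=cm^{-C/w}$ in Theorem 1(b), so that $\delta\le c_0R^{-4}$. For every $(X,Y)$, at least $N/6$ indices then satisfy $d(X\Gamma_j,Y\Gamma_j)\ge t\,d(X,Y)$. Thus $\alpha_{\mathbf\Gamma}\ge t\sqrt{N/6}$, and (12) proves (b).

For (a), take $k=\lceil\varepsilon N\rceil\ge2p$. The hypothesis on $w$ allows $\delta=c\varepsilon^2/R$. Then (11) is at most
$$2\big(C\sqrt{R\delta}/\varepsilon\big)^k\le e^{-k}\le e^{-4D}.$$
Outside this event, $\alpha_{\mathbf\Gamma}\ge(1-\varepsilon)^{3/2}\sqrt N$. With (12), this gives $\kappa(\mathbf\Gamma)\le1+C\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

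## 6. Proofs of Theorem 3 and Theorem 4

Both lower bounds come from averaging over pairs of signals, a method used for phase retrieval in [20]. When $\mathcal V=\mathbb F^{m\times n}$, taking $Y=0$ and averaging over Gaussian $X$ gives
$$\beta_{\mathbf\Gamma}^2\ge\frac1n\sum_j\|\Gamma_j\|^2.\tag{13}$$

### 6.1. Proof of Theorem 3

Let $\mu_v=v^{-1}\mathbb E\min_{i\le m}\|\gamma_i\|^2$, for independent standard Gaussian vectors $\gamma_i\in\mathbb F^v$. Let $X$ have independent standard Gaussian rows $x_i$, and obtain $Y$ by negating the first row. Then
$$d(X,Y)=2\min_i\|x_i\|,\qquad d(X\Gamma_j,Y\Gamma_j)=2\min_i\|x_i\Gamma_j\|.$$
The quantity $\mathbb E\min_i\|x_i\Gamma_j\|^2$ is a concave symmetric function of the $w$ squared singular values of $\Gamma_j$. It is therefore at most $\mu_w\|\Gamma_j\|^2$. Consequently $\alpha_{\mathbf\Gamma}^2\,n\mu_n\le\mu_w\sum_j\|\Gamma_j\|^2$, and (13) gives
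$$\kappa(\mathbf\Gamma)^2\ge\mu_n/\mu_w.$$
Since $\mu_n\to1$ as $n\to\infty$, it remains to bound $\mu_w$.

Put $h=C_{\mathbb F}w/2$ and $\xi=\|\gamma_1\|^2/w$, where $\gamma_1\in\mathbb F^w$. By Stirling's formula, the density of $\log\xi$ at $-u\le0$ is at least
$$c\sqrt h\,e^{-h(e^{-u}-1+u)}\ge c\sqrt h\,e^{-h\min\{u,u^2\}}.$$
Integrating over $s\le u\le s+h^{-1/2}$ gives $\mathbb P(\xi\le e^{-s})\ge ce^{-4w\min\{s,s^2\}}$. For $s=\varphi((\log m)/w)/16$ and large $m$, this is at least $m^{-1/2}$. Bounding the minimum by its first entry when all the other entries exceed $e^{-s}$, we obtain
$$\mu_w\le e^{-s}+(1-m^{-1/2})^{m-1}\le e^{-s/2}.$$
The last step holds for large $m$ because $m^{-1/2}/16\le s\le\log m$. $\square$

### 6.2. Proof of Theorem 4

For real $\gamma$, the form $\gamma^\top Q\gamma$ does not see the imaginary part of a Hermitian matrix $Q$. This is why the second part of Lemma 5 fails for one real copy. We use instead the pseudometric
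$$\varrho(x,z)^2=\mathbb E\big\|(x\gamma)(x\gamma)^*-(z\gamma)(z\gamma)^*\big\|^2$$
on $\mathbb C^{m\times n}$, where $\gamma$ is a real standard Gaussian vector.

**Lemma 7.** *If $h$ is unitary and $z=hy$, then some eigenvalue $\lambda$ of $h$ satisfies $\|y\|\,\|z-\lambda y\|\le2\varrho(y,z)$.*

**Proof.** Put $v=y\gamma$, $K=yy^*$ and $L=yy^\top$. Wick's formula gives
$$\mathbb E|v^*hv|^2=|\langle y,z\rangle|^2+\operatorname{Tr}(KhKh^*)+\operatorname{Tr}(\bar LhL\bar h).$$
By Cauchy–Schwarz, the last two terms have moduli at most $\|K\|^2$ and $\|L\|^2$, which are their values at $h=I$. Hence
$$\varrho(y,z)^2=2\,\mathbb E\big(\|v\|^4-|v^*hv|^2\big)\ge2\big(\|y\|^4-|\langle y,z\rangle|^2\big)\ge\|y\|^2\|z-\zeta y\|^2$$
for an optimal phase $\zeta$. Since $h$ is normal, its eigenvalue $\lambda$ nearest to $\zeta$ satisfies $|\lambda-\zeta|\,\|y\|\le\|z-\zeta y\|$. The triangle inequality finishes the proof. $\square$

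**Proof of Theorem 4(a).** Fix $X,Y\in\mathcal V$. For each $b$, divide the matrices $(gY)_b$ into at most $m$ classes according to the block $g^{-1}b$. Two members of one class differ by an element of $G$. In each class choose a member $y$ that minimizes $\varrho(X_b,y)$. For $t,\tau\le1\le K$, consider the following conditions on $\gamma$:

- $|\gamma^\top Q\gamma|\ge t\,\|\gamma^\top Q\gamma\|_{L^2}$ for all $Q=X^\omega-Y^{\omega'}$;
- $\|(X_b-\lambda y)\gamma\|\ge\tau\|X_b-\lambda y\|$ for all $b$, all chosen $y$ and all $\lambda\in\Lambda$;
- the projection of $\gamma$ onto the span of the rows of $X$ and $Y$ has norm at most $K$.

By (9), (8) and Markov's inequality, the probability that one of them fails is at most
$$C|\Omega|^2\sqrt t+2m^2|\Lambda|\tau+2m/K^2.$$
This is at most $c_0e^{-12}$ for $t=c|\Omega|^{-4}$, $\tau=c/(m^2|\Lambda|)$ and $K=C\sqrt m$.

Assume that all three conditions hold, and fix $g$ and $b$. Put $x=X_b$, $z=(gY)_b$, $\sigma=\|x\|+\|z\|$ and $\eta=\|(x-z)\gamma\|$. We may assume $\sigma>0$. The first and third conditions, together with (5), give
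$$t\,\varrho(x,z)\le K\sigma\eta.$$

If $\|x\|\ge2\|z\|$, then $\varrho(x,z)\ge\|x\|^2-\|z\|^2\ge\sigma^2/3$. Hence $\|x-z\|\le\sigma\le3K\eta/t$.

Otherwise, let $y$ be the chosen member of the class of $z$. Then $\|y\|=\|z\|\ge\sigma/3$ and $\varrho(y,z)\le2\varrho(x,z)$. By Lemma 7, some $\lambda\in\Lambda$ satisfies $\|z-\lambda y\|\le12K\eta/t$. The second and third conditions give
$$\tau\|x-\lambda y\|\le\eta+K\|z-\lambda y\|.$$

In both cases $\|x-z\|\le25K^2\eta/(t\tau)$. Summing squares over the blocks yields
$$\|X-gY\|\le m^C|\Lambda|\,\|(X-gY)\gamma\|\quad\text{for all }g\in G.$$
The set where this conclusion fails is described by $R=|G|$ polynomials that are quadratic in $(X,Y)$. Since $c_0e^{-12}\le c_0R^{-12D/N}$, Lemma 6 and (12) complete the proof. $\square$

For the lower bound we use the instability of the norms $\|X\alpha\|$ near matrices of lower rank; compare [21].

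**Proof of Theorem 4(b).** We may assume $r\ge3$. Some element of $G$ rotates a real plane through the angle $2\pi/r$. Let $e_1,e_2$ be an orthonormal basis of that plane, and let $u_1,u_2$ be a uniformly random orthonormal pair in $\mathbb R^n$. For $0<\eta\le1$, put
$$X=e_1u_1^\top,\qquad Y=X+\eta\,e_2u_2^\top.$$
Every $gX$ has rank one and the second singular value of $Y$ is $\eta$, so $d(X,Y)\ge\eta$.

For a parameter vector $\alpha$, write $(u_1^\top\alpha,u_2^\top\alpha)=R(\cos\theta,\sin\theta)$. The angle $\theta$ is uniform and independent of $R$, and $\mathbb ER^2=2\|\alpha\|^2/n$. Rotating $X\alpha$ to within the angle $\pi/r$ of $Y\alpha$ gives
$$d(X\alpha,Y\alpha)\le\|Y\alpha\|-\|X\alpha\|+\frac{\pi R}{r}\le R\Big(\min\Big\{\eta,\frac{\eta^2}{|\cos\theta|}\Big\}+\frac\pi r\Big).$$
The mean square of the right side is at most $C(\eta^3+r^{-2})\|\alpha\|^2/n$. Summing over the parameters and using (13), we find
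$$\kappa(\mathbf\Gamma)^2\ge\frac{c\,\eta^2}{\eta^3+r^{-2}}.$$
Take $\eta=r^{-2/3}$. $\square$

## 7. Conclusions and Discussion

Apart from the case of one real copy, the distortion added by lifting is bounded in terms of the dimension of the reduced space, uniformly over all finite groups and all multiplicities. Order $\log m$ copies are necessary and sufficient for bounded cost. General compact groups need order $m$ copies.

Corollary 3 determines the logarithm of the worst cost only up to absolute constants, and we have not found the exact exponent of $m$ for $w=1$ over $\mathbb C$. The powers of $r$ in the two parts of Theorem 4 also differ. Finally, the classification of finite simple groups enters only through Lemma 1. A proof of Theorem 1 that avoids it might give constants of practical size.
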